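# Nurse Workload Recourse with Arbitrary Time Windows and Convex Piecewise Quadratic Penalties in $O(N(\log\log N)^4)$ Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recourse subproblem of stochastic nurse assignment, in which one nurse spreads divisible care over a shift. Punnakitikashem, Rosenberger, and Buckley Behan solved it greedily when all indirect care is due at the end of the shift and all periods share one piecewise linear penalty. We allow each task its own time window, and each period and task its own convex piecewise quadratic penalty. A deterministic algorithm finds an exact optimum in $O(N(\log\log N)^4)$ arithmetic operations and comparisons, where $N$ counts periods, tasks, and penalty pieces. When all care is mandatory and workloads have no hard limits, it also returns a Benders cut. Once release times and deadlines are sorted, the same bound holds for preemptive single-machine speed scaling and controllable processing times. The best published bounds known to us for these two problems are $O(N^2)$ and $O(N\log N)$.

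**Keywords:** nurse assignment, convex resource allocation, time windows, parametric search

## 1 Introduction

The burden that a set of patients places on a nurse depends on how well their care can be spread over the shift. Punnakitikashem, Rosenberger, and Buckley Behan [14] measure this burden by a recourse subproblem, which their Benders algorithm solves for every nurse and scenario at every iteration. Their main result (Theorem 2) is that a greedy algorithm, GAPS, solves the subproblem, and their Theorem 3 supplies an optimal dual solution.

These theorems assume that all periods carry the same penalty, that every deferrable task can wait until the end of the shift, and that the nurse is charged with all of the care. In this paper, we remove the three restrictions and solve the resulting problem asymptotically faster than its marginal penalties can be sorted by comparisons.

The rest of Section 1 reviews earlier algorithms. Section 2 gives the model and describes its optimum by prices. Section 3 states the algorithm and the main theorems, Section 4 treats special cases, and Section 5 lists open questions. The proofs are in the appendix.

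### 1.1 *Overview of Earlier Algorithms*

#### 1.1.1 *Common Deadline*

The subproblem of [14] is a resource allocation problem with nested constraints. Hochbaum and Hong [9] solved the quadratic version with $n$ variables in $O(n\log n)$ time. Decomposition algorithms of Vidal, Jaillet, and Maculan [20] and Vidal, Gribel, and Jaillet [19] lead to $O(n\log m)$ time for linear or quadratic costs and $m$ nested constraints. Schoot Uiterkamp, Gerards, and Hurink [15] reduce a common convex penalty to the quadratic one.

Linear time is known in narrower cases. One is a common penalty with one-sided nested constraints and no bounds on single variables (see [15]). Another is the selection of unit jobs with a common release time, recently settled by Berendsohn, Gorbachev, and Kozma [3]. We do not improve those results.

#### 1.1.2 *Arbitrary Windows*

With arbitrary windows the constraints are no longer nested. A common penalty then gives the speed scaling problem of Yao, Demers, and Shenker [21], for which Li, Yao, and Yuan [11] and Shioura, Shakhlevich, and Strusevich [17] obtain quadratic time. Hard limits on the periods and linear penalties on the tasks give scheduling with controllable processing times, solved in $O(n\log n)$ time in [16].

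#### 1.1.3 *Techniques*

We borrow several ideas. The description of an optimum by a chain of level sets goes back to Fujishige [6] and Groenevelt [8], and the monotonicity of maximizers to Topkis [18]. Solutions of subproblems serve as bounds in [19, 20]. Parametric search is due to Megiddo [12], and Frederickson [5] accelerated it by preprocessing small parts of the input so that a test takes sublinear time. Our threshold tables resemble the bridge trees of Overmars and van Leeuwen [13]. Our path computation uses monotone matrix searching [1], as do parallel algorithms for least-weight subsequences [10].

### 1.2 *Contribution*

We strengthen the main theorem of [14] in three respects.

- *Time Windows.* Each task may have its own release period and deadline, and windows may overlap in any pattern.
- *Individual Penalties.* Each period may have its own convex piecewise quadratic penalty and a hard limit. Part of a task may be handed to other staff under a penalty of the same kind.
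- *Running Time.* The whole model is solved deterministically in $O(N(\log\log N)^4)$ time.

The main new device is a table that returns, for any price and any two blocks of periods, the most overloaded interval that starts in the first block and ends in the second. There are quadratically many pairs of blocks, yet the table has only $O(N\log\log N)$ entries.

## 2 Model Description

We fix one nurse and one scenario. The periods are $T=\{1,\dots,|T|\}$, and period $t$ contains $d_t\ge0$ units of direct care, which cannot be moved.

### 2.1 *Model Assumptions*

**Assumption B1.** Indirect care is a set $\mathcal J$ of tasks. Task $j$ has an amount $e_j$, which may be divided freely among the periods of its window $W_j=[r_j,D_j]\subseteq T$.

**Assumption B2.** The nurse performs at least $\underline e_j\in[0,e_j]$ units of task $j$ and hands over the rest. She performs at most $\bar x_t\ge0$ units of indirect care in period $t$.

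Care is *mandatory* if $\underline e_j=e_j$ for all $j$. To model the absence of limits, we take $\bar x_t=1+\sum_je_j$.

**Assumption B3.** The workload penalties $f_t:[0,\infty)\to\mathbb R$ and handover penalties $g_j:[0,e_j-\underline e_j]\to\mathbb R$ are continuous, convex, and piecewise quadratic. Each is given by its list of pieces, and linear pieces are allowed.

Let $N$ be $|T|+|\mathcal J|$ plus the total number of pieces. Time is measured on a random access machine with unit-cost arithmetic and comparisons on real numbers.

### 2.2 *Recourse Model with Time Windows*

The *window subproblem* (WS) is

$$\min\ \sum_{t\in T}f_t(d_t+x_t)+\sum_{j\in\mathcal J}g_j(e_j-z_j)\tag{1}$$

$$\sum_{t\in W_j}E_{jt}=z_j\quad\forall j,\qquad \sum_{j:\,t\in W_j}E_{jt}=x_t\quad\forall t,\qquad E\ge0,\tag{2}$$

$$\underline e_j\le z_j\le e_j\quad\forall j,\qquad x_t\le\bar x_t\quad\forall t.\tag{3}$$

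The subproblem of [14] has mandatory care, no limits, one task with window $[t,|T|]$ for each $t$, and piecewise linear penalties.

We describe the optimum by prices. A price has a second coordinate, which records how much of a linear piece is used. Let $M>0$ exceed the absolute value of every slope of $f_t$ on $[d_t,d_t+\bar x_t]$ and every slope of $g_j$, for all $t$ and $j$. Order

$$\Lambda=[-M,M]\times[0,1]$$

lexicographically, and write its elements as $\lambda=(\alpha,\theta)$. This order is dense and complete, with extreme elements $\lambda_{\min}$ and $\lambda_{\max}$. Continuity refers to the order topology.

For $\alpha_1\le\alpha_2$, the *ramp* $\psi_{\alpha_1,\alpha_2}$ is $0$ below $(\alpha_1,0)$ and $1$ above $(\alpha_2,1)$. In between it equals $(\alpha-\alpha_1)/(\alpha_2-\alpha_1)$ if $\alpha_1<\alpha_2$, and $\theta$ if $\alpha_1=\alpha_2$. Writing $\Delta$ for the length of a piece and $\alpha_1,\alpha_2$ for its end slopes, define

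$$c_t=\sum_{\text{pieces of }f_t\text{ on }[d_t,d_t+\bar x_t]}\Delta\,\psi_{\alpha_1,\alpha_2},\qquad
p_j=\underline e_j(1-\psi_{M,M})+\sum_{\text{pieces of }g_j}\Delta\,(1-\psi_{\alpha_1,\alpha_2}).\tag{4}$$

Thus $c_t(\lambda)$ is the care that period $t$ accepts at price $\lambda$, and $p_j(\lambda)$ is the care that task $j$ requests. Both are nonnegative and continuous. The first is nondecreasing with $c_t(\lambda_{\min})=0$, and the second is nonincreasing with $p_j(\lambda_{\max})=0$.

The *overload* of $S\subseteq T$ is

$$F_\lambda(S)=\sum_{j:\,W_j\subseteq S}p_j(\lambda)-\sum_{t\in S}c_t(\lambda).\tag{5}$$

It has a largest maximizer $S_\lambda$, and $S_{\lambda_{\min}}=T$. By Lemma 5 in the appendix, each period has a *price* $y_t\in\Lambda$ such that $t\in S_\lambda$ exactly when $\lambda\le y_t$. Put

$$\eta_j=\min_{t\in W_j}y_t,\qquad x_t=c_t(y_t),\qquad z_j=p_j(\eta_j).\tag{6}$$

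**Proposition 1.** *If $z_j<\underline e_j$ for some $j$ in (6), then WS is infeasible. Otherwise $(x,z)$ extends to an optimal solution $(x,z,E)$ in which $E$ has at most $|T|+|\mathcal J|$ positive entries. Given the prices, this solution is found in $O(N)$ time.*

## 3 Algorithmic Approach

By Proposition 1, it remains to compute the prices. We first give the algorithm and then derive the dual information needed for Benders decomposition.

### 3.1 *Block Algorithm*

An instance of (5) is *normal* if each $c_t$ has the form $\Delta\psi$, each $p_j$ has the form $\Delta(1-\psi)$, with $\Delta\ge0$, and no two tasks share a first period or share a last period. We call the periods of a normal instance *cells*. Lemma 7 converts any instance into a normal one with $n=O(N)$ cells.

**Algorithm 1** Block Algorithm for Prices (BAP), on a normal instance with $n$ cells.

1. If $n\le2$, compute the prices directly and stop.
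2. Let $s=2^h$ be the least power of two with $s\ge(\log_2n)^8$. If $n$ is at most an absolute constant $n_0$, take $s=2$ instead. Pad with cells having $c_t\equiv0$, and cut the cells into consecutive blocks $B_1,\dots,B_q$ of length $s$.
3. Apply BAP to each block, with the tasks whose windows lie in it. Freeze each function below its block price (Lemma 9).
4. Build the table of most overloaded intervals (Lemmas 10 and 11).
5. For each inner block, find the last price at which $S_\lambda$ contains the block and both neighboring cells (Lemmas 12–14).
6. Recover the prices of all cells (Lemma 15).

Step 5 loses a factor $\log^8n$, but it works on only $n/s$ objects. The other steps lose only powers of $h=O(\log\log n)$.

**Theorem 2.** *Under Assumptions B1–B3, BAP and Proposition 1 find an optimal solution of WS, or establish infeasibility, in deterministic time $O(N(\log\log N)^4)$.*

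### 3.2 *Benders Cuts*

Let $Y_t$ and $\pi_j$ be the first coordinates of $y_t$ and $\eta_j$, so that $\pi_j=\min_{t\in W_j}Y_t$. For mandatory care without limits, let $Q(d,e)$ be the optimal value of WS.

**Theorem 3.** *Suppose that care is mandatory and there are no limits. Then $Y_t$ is a subgradient of $f_t$ at $d_t+x_t$, and it equals the right derivative if $x_t=0$. For all $d',e'\ge0$,*

$$Q(d',e')\ge Q(d,e)+\sum_tY_t(d'_t-d_t)+\sum_j\pi_j(e'_j-e_j).\tag{7}$$

*For the linear subproblem of [14], with slopes $\alpha_{ti}$ and breakpoints that may depend on $t$, the vector $(\pi,Y,\rho)$ with $\rho_{ti}=\max\{Y_t-\alpha_{ti},0\}$ is an optimal dual solution.*

## 4 Special Cases

Part (a) below combines Theorem 2 with the known reduction to quadratic costs [6, 15].

**Corollary 4.** *Each of the following can be computed in deterministic time $O(N(\log\log N)^4)$.*

*(a) For mandatory care without limits and period lengths $\ell_t>0$, one schedule that minimizes $\sum_t\ell_t\varphi((d_t+x_t)/\ell_t)$ for every nondecreasing convex $\varphi:[0,\infty)\to\mathbb R$. Here $N=|T|+|\mathcal J|$.*

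*(b) A minimum-energy preemptive schedule of $N$ jobs on one processor with unrestricted speed and a nondecreasing convex power function, given the sorted list of release times and deadlines.*

*(c) A preemptive schedule of $N$ jobs on one machine that minimizes a linear cost of compressing processing times within given bounds, given the same sorted list.*

| Problem | Size $N$ | Earlier bound |
|---|---|---|
| Subproblem of [14], $m$ periods with $k$ individual pieces each | $km$ | $O(N\log m)$ [19] |
| Subproblem of [14], $m$ periods with a common penalty | $m$ | $O(N\log N)$ [15] |
| Speed scaling, sorted times | jobs | $O(N^2)$ [11, 17] |
| Controllable processing times, sorted times | jobs | $O(N\log N)$ [16] |

Table 1: *The best published bounds known to us. Our bound is $O(N(\log\log N)^4)$ in every row. In the first row this is an improvement when $(\log\log N)^4=o(\log m)$, for example when $k$ is polynomial in $m$.*

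## 5 Conclusions and Future Research

We solved the recourse subproblem with arbitrary windows and convex piecewise quadratic penalties on periods and tasks in $O(N(\log\log N)^4)$ time. The result is asymptotic. Its constants are large, we report no experiments, and we claim no practical gain over GAPS on a shift of eight periods. We do not know whether WS can be solved in linear time. Another open direction is to limit the amount of one task that may be done in one period, which changes the overload function (5).

## References

[1] A. Aggarwal, M. M. Klawe, S. Moran, P. Shor, and R. Wilber, "Geometric applications of a matrix-searching algorithm," Algorithmica, vol. 2, pp. 195–208, 1987.

[2] M. A. Bender and M. Farach-Colton, "The LCA problem revisited," in Proceedings of LATIN, pp. 88–94, 2000.

[3] B. A. Berendsohn, E. Gorbachev, and L. Kozma, "The sync heap: Delete first, ask questions later," arXiv:2608.07134, 2026.

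[4] M. de Berg, O. Cheong, M. van Kreveld, and M. Overmars, Computational Geometry: Algorithms and Applications, 3rd ed. Springer, 2008.

[5] G. N. Frederickson, "Optimal algorithms for tree partitioning," in Proceedings of SODA, pp. 168–177, 1991.

[6] S. Fujishige, "Lexicographically optimal base of a polymatroid with respect to a weight vector," Mathematics of Operations Research, vol. 5, pp. 186–196, 1980.

[7] H. N. Gabow and R. E. Tarjan, "A linear-time algorithm for a special case of disjoint set union," Journal of Computer and System Sciences, vol. 30, pp. 209–221, 1985.

[8] H. Groenevelt, "Two algorithms for maximizing a separable concave function over a polymatroid feasible region," European Journal of Operational Research, vol. 54, pp. 227–236, 1991.

[9] D. S. Hochbaum and S.-P. Hong, "About strongly polynomial time algorithms for quadratic optimization over submodular constraints," Mathematical Programming, vol. 69, pp. 269–309, 1995.

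[10] T. W. Lam and K. F. Chan, "Finding least-weight subsequences with fewer processors," Algorithmica, vol. 9, pp. 615–628, 1993.

[11] M. Li, F. F. Yao, and H. Yuan, "An $O(n^2)$ algorithm for computing optimal continuous voltage schedules," arXiv:1408.5995, 2014.

[12] N. Megiddo, "Applying parallel computation algorithms in the design of serial algorithms," Journal of the ACM, vol. 30, pp. 852–865, 1983.

[13] M. H. Overmars and J. van Leeuwen, "Maintenance of configurations in the plane," Journal of Computer and System Sciences, vol. 23, pp. 166–204, 1981.

[14] P. Punnakitikashem, J. M. Rosenberger, and D. Buckley Behan, "Stochastic programming for nurse assignment," Computational Optimization and Applications, vol. 40, pp. 321–349, 2008. Theorem and equation numbers refer to the manuscript version.

[15] M. H. H. Schoot Uiterkamp, M. E. T. Gerards, and J. L. Hurink, "On a reduction for a class of resource allocation problems," arXiv:2008.11829, 2020.

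[16] A. Shioura, N. V. Shakhlevich, and V. A. Strusevich, "Application of submodular optimization to single machine scheduling with controllable processing times subject to release dates and deadlines," INFORMS Journal on Computing, vol. 28, pp. 148–161, 2016.

[17] A. Shioura, N. V. Shakhlevich, and V. A. Strusevich, "Machine speed scaling by adapting methods for convex optimization with submodular constraints," INFORMS Journal on Computing, vol. 29, pp. 724–736, 2017.

[18] D. M. Topkis, "Minimizing a submodular function on a lattice," Operations Research, vol. 26, pp. 305–321, 1978.

[19] T. Vidal, D. Gribel, and P. Jaillet, "Separable convex optimization with nested lower and upper constraints," INFORMS Journal on Optimization, vol. 1, pp. 71–90, 2019.

[20] T. Vidal, P. Jaillet, and N. Maculan, "A decomposition algorithm for nested resource allocation problems," SIAM Journal on Optimization, vol. 26, pp. 1322–1340, 2016.

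[21] F. Yao, A. Demers, and S. Shenker, "A scheduling model for reduced CPU energy," in Proceedings of FOCS, pp. 374–382, 1995.

## Appendix

We first prove Proposition 1, then analyze the steps of BAP, and finally prove the theorems.

### *Prices*

The *components* of a set of periods are its maximal intervals. Three properties follow directly from (5).

- $F_\lambda$ is supermodular: $F_\lambda(S\cup S')+F_\lambda(S\cap S')\ge F_\lambda(S)+F_\lambda(S')$.
- For $S\subseteq S'$, the difference $F_\lambda(S')-F_\lambda(S)$ is continuous and nonincreasing in $\lambda$.
- $F_\lambda(S)$ is the sum of the overloads of the components of $S$.

A condition on $\lambda$ has *threshold* $\lambda^*\in\Lambda\cup\{-\infty\}$ if it holds exactly for $\lambda\le\lambda^*$.

**Lemma 5.** *Let $\mathcal L$ be a nonempty family of subsets of $T$ closed under union and intersection. Then $F_\lambda$ has a largest maximizer over $\mathcal L$. For each $t$, the condition that this maximizer contains $t$ has a threshold.*

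*Proof.* By supermodularity, the union of two maximizers is a maximizer. Let $S,S'$ be the largest maximizers at $\lambda<\mu$. Then

$$F_\lambda(S\cup S')-F_\lambda(S)\ge F_\lambda(S')-F_\lambda(S\cap S')\ge F_\mu(S')-F_\mu(S\cap S')\ge0,$$

so $S'\subseteq S$. The largest maximizer therefore changes finitely often. For $\mu>\lambda_{\min}$, it is constant on an open interval ending at $\mu$. By continuity, that set is also a maximizer at $\mu$, and hence the largest one. Thus the supremum of the prices at which $t$ belongs to it is attained, if there are any. □

Write $x(S)=\sum_{t\in S}x_t$ and $z\langle S\rangle=\sum_{W_j\subseteq S}z_j$.

**Lemma 6.** *The vectors (6) satisfy $z\langle S\rangle\le x(S)$ for all $S$, with equality for every $S=S_\lambda$.*

*Proof.* Let $\mu_1>\dots>\mu_m$ be the distinct prices, $U_i=S_{\mu_i}$, and $U_0=\emptyset$. The set $U_{i-1}$ also maximizes $F_{\mu_i}$. If $\mu_i<\lambda_{\max}$, this follows by continuity from above. If $\mu_i=\lambda_{\max}$, then $i=1$ and $F_{\mu_1}\le0$. Consequently,

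$$\delta_i:=F_{\mu_i}\big(U_{i-1}\cup(S\cap U_i)\big)-F_{\mu_i}(U_{i-1})\le0.$$

By (6),

$$\delta_i=\sum_{j:\ \eta_j=\mu_i,\ W_j\subseteq U_{i-1}\cup S}z_j\;-\;x\big(S\cap(U_i\setminus U_{i-1})\big).$$

Summing gives $z\langle S\rangle-x(S)\le\sum_i\delta_i\le0$. If $S$ is one of the sets $U_l$, the first inequality is an equality and every $\delta_i$ is zero. □

*Proof of Proposition 1.* Suppose that $z_j<\underline e_j$ for some $j$. By (4), $W_j\subseteq S:=S_{(M,0)}$. Every period in $S$ has $x_t=\bar x_t$, and every task $j'$ inside $S$ has $z_{j'}\le\underline e_{j'}$. Lemma 6 gives $\bar x(S)=z\langle S\rangle<\underline e\langle S\rangle$, so WS is infeasible.

Otherwise (3) holds, and we construct $E$ as in [11]. Take the tasks by nondecreasing deadline. Place $z_j$ in the earliest periods of $W_j$ whose capacity $x_t$ is not yet used up. Suppose that task $j$ does not fit, and let $[a,D_j]$ be the maximal run of full periods ending at $D_j$. No task released before $a$ has used this run, since it would have filled period $a-1$ first. Hence $z\langle[a,D_j]\rangle>x([a,D_j])$, contrary to Lemma 6. So all tasks fit, and (2) follows from $z\langle T\rangle=x(T)$.

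Each placement finishes a task or fills a period. Range minima [2] for (6), bucket sorting of deadlines, and interval union-find [7] give $O(N)$ time.

By the equalities in Lemma 6, $S_\lambda$ is filled entirely by tasks whose windows lie in it. Thus $E_{jt}>0$ implies $y_t=\eta_j$, and so $Y_t=\pi_j$. By (4) and convexity, $x_t$ minimizes $f_t(d_t+x)-Y_tx$ on $[0,\bar x_t]$, and $z_j$ minimizes $g_j(e_j-z)+\pi_jz$ on $[\underline e_j,e_j]$. The cost of any feasible $(x',z',E')$ therefore exceeds that of $(x,z,E)$ by at least

$$\sum_tY_t(x'_t-x_t)-\sum_j\pi_j(z'_j-z_j)=\sum_j\sum_{t\in W_j}(Y_t-\pi_j)E'_{jt}\ge0.\tag{8}$$

□

**Lemma 7.** *Computing the prices reduces in $O(N)$ time to computing those of a normal instance with $O(N)$ cells.*

*Proof.* Make each term of $p_j$ in (4) a separate task, which leaves $F$ unchanged. Call a cell with $c\equiv0$ *empty*. Replace period $t$ by a run consisting of an empty cell for each task released at $t$, then a cell for each term of $c_t$, and then an empty cell for each task due at $t$. If this gives no cell, use one empty cell. Each task now extends between its own two empty cells. Let $F'$ be the new overload function. Its largest maximizer $S'_\lambda$ contains all empty cells.

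For $S\subseteq T$, let $S^\uparrow$ consist of the runs of $S$ and all empty cells. Then $F'_\lambda(S^\uparrow)\ge F_\lambda(S)$. For $S'$ containing all empty cells, let $S'^\downarrow$ be the set of periods whose whole run lies in $S'$. Every task counted in $S'$ is counted in $S'^\downarrow$, so $F_\lambda(S'^\downarrow)\ge F'_\lambda(S')$.

The two maxima are therefore equal, $S_\lambda^\uparrow\subseteq S'_\lambda$, and $(S'_\lambda)^\downarrow\subseteq S_\lambda$. Hence $S_\lambda=(S'_\lambda)^\downarrow$, and $y_t$ is the least price in the run of $t$. □

From now on the instance is normal. Lemmas 5 and 6 apply to it, since they use only nonnegativity, monotonicity, continuity, and the stated values at $\lambda_{\min}$ and $\lambda_{\max}$.

### *Parametric Search*

A *comparison procedure* is a deterministic algorithm that accesses its input $\lambda$ only by comparing it with points of $\Lambda$ that it has computed. Its comparisons are grouped in *rounds*, and the points used in a round depend only on the outcomes of earlier rounds.

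Such a procedure can compare overloads. Once $\lambda$ is located among the breakpoints of the functions involved, a difference of overloads is a known form $A_0+A_1\alpha+A_2\theta$. If $A_2=0\ne A_1$, comparisons with $(-A_0/A_1,0)$ and $(-A_0/A_1,1)$ determine its sign. If $A_2\ne0$, then $\lambda$ has been located on the ramp of a linear piece, so $\alpha$ is known. A comparison with $(\alpha,-(A_0+A_1\alpha)/A_2)$ then determines the sign. If the form is constant or its root is out of range, no comparison is needed.

**Lemma 8** (Megiddo [12]). *Suppose that a comparison procedure decides a condition with threshold $\lambda^*$ in time $\Theta$, using $R\ge1$ rounds of at most $m$ comparisons. Then $\lambda^*$ can be found in time $O(\Theta R\log(2m))$. If $\lambda_{\min}\le\lambda^*<\lambda_{\max}$, we also obtain $\lambda^+>\lambda^*$ such that the procedure runs identically throughout $(\lambda^*,\lambda^+]$.*

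*Proof.* Tests at $\lambda_{\min}$ and $\lambda_{\max}$ settle the extreme cases. Otherwise maintain $\mu\le\lambda^*<\mu'$ and simulate the procedure. In each round, repeatedly run a test at the median of the round's points that lie in $(\mu,\mu')$, and update $\mu$ or $\mu'$. After $O(\log(2m))$ tests no such point remains. Answer the round as for an input in $(\mu,\mu')$.

At the end, all inputs in $(\mu,\mu')$ give the same run. The condition fails on the nonempty interval $(\lambda^*,\mu')$, so it fails throughout $(\mu,\mu')$. Hence $\lambda^*=\mu$, and any point of $(\mu,\mu')$ serves as $\lambda^+$. □

### *Blocks and Tables*

For a union $V$ of consecutive blocks, let $S_\lambda(V)$ be the largest maximizer of $F_\lambda$ over subsets of $V$. Then

$$V'\subseteq V\quad\Longrightarrow\quad S_\lambda(V')\subseteq S_\lambda(V).\tag{9}$$

Indeed, for $S=S_\lambda(V)$ and $S'=S_\lambda(V')$, supermodularity gives $F_\lambda(S\cup S')-F_\lambda(S)\ge F_\lambda(S')-F_\lambda(S\cap S')\ge0$.

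Let $y^0,\eta^0,x^0,z^0$ be the prices and vectors (6) of the separate blocks. Define the *frozen* functions

$$\hat c_t(\lambda)=c_t(\max\{\lambda,y^0_t\}),\qquad \hat p_j(\lambda)=p_j(\max\{\lambda,\eta^0_j\}),$$

with $\hat p_j=p_j$ if $W_j$ lies in no single block. They are nonnegative, monotone, and continuous, and each has at most three breakpoints. Their overload function $\hat F$ has the three properties listed above. Hence Lemma 5 and (9) apply to it.

**Lemma 9.** *We have $\hat F_\lambda(S)\le0$ whenever $S$ lies in one block. For a union $V$ of consecutive blocks, the largest maximizer of $\hat F_\lambda$ over subsets of $V$ is $S_\lambda(V)$.*

*Proof.* For $S$ in a block $B$, Lemma 6 gives $\hat F_\lambda(S)\le z^0\langle S\rangle-x^0(S)\le0$, with equality throughout for $S=S_\lambda(B)$. By (9), the largest maximizers of $F_\lambda$ and $\hat F_\lambda$ in $V$ both contain $S_\lambda(B)$ for every block $B\subseteq V$. At price $\lambda$, freezing changes only cells and tasks that lie inside some $S_\lambda(B)$. Thus $F_\lambda-\hat F_\lambda$ is constant on the subsets of $V$ that contain all these sets, and the two largest maximizers agree. □

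**Lemma 10.** *After $O(nh^2)$ preprocessing, a comparison procedure can locate $\lambda$ among the breakpoints attached to a block with $O(h)$ comparisons. It can then compute, in $O(h^2)$ time, the change in $\hat F_\lambda$ when consecutive cells of that block are added to or removed from one end of a possibly empty interval.*

*Proof.* Attach to a block the functions of its cells and of the tasks that begin or end in it. Sort their $O(s)$ breakpoints, and find the position $\nu$ of $\lambda$ by binary search. For $a\le a'\le b+1$,

$$\hat F_\lambda([a,b])-\hat F_\lambda([a',b])=\sum_{a\le r_j<a',\ D_j\le b}\hat p_j(\lambda)-\sum_{a\le t<a'}\hat c_t(\lambda).\tag{10}$$

The coefficient vector of $\hat p_j$, as a form in $(\alpha,\theta)$, changes $O(1)$ times as $\nu$ grows. Store its initial value and each change as a weighted point with coordinates $r_j$, $D_j$, and the position of the change. The first sum in (10) is then an orthogonal range sum over $O(s)$ points in three dimensions. A layered range tree [4, Chapter 5], with prefix sums in its last layer, is built in $O(sh^2)$ time and answers in $O(h^2)$ time. The second sum and the right end are treated in the same way. □

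Halving each block repeatedly gives its *dyadic intervals*. Let $I,J$ be dyadic intervals of equal length, with $I$ in an earlier block than $J$. The intervals $[a,b]$ with $a\in I$ and $b\in J$ are closed under union and intersection. Let $K_\lambda(I,J)$ be the largest maximizer of $\hat F_\lambda$ among them.

**Lemma 11.** *After $O(nh^4)$ preprocessing, a comparison procedure finds any $K_\lambda(I,J)$ in $O(h^2)$ time with $O(h)$ comparisons.*

*Proof.* Let $|I|\ge2$. By Lemma 5, the condition that $K_\lambda(I,J)$ begins in the left half of $I$ has a threshold $\sigma(I,J)$. The condition that it ends in the right half of $J$ has a threshold $\sigma'(I,J)$. Two comparisons thus identify the halves $I',J'$ containing its ends, and then $K_\lambda(I,J)=K_\lambda(I',J')$. A query descends in this way to single cells.

*Storage.* Fix $I$. Call $J$ *hit* if it contains the last cell of a task that begins in $I$. By normality, at most $|I|$ intervals $J$ are hit.

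Consider a maximal run of consecutive intervals $J$ that are not hit. For $a\in I$, formula (10) shows that

$$\hat F_\lambda([a,b])-\hat F_\lambda([\max I,b])$$

is the same for every cell $b$ in the run. For each $J$ in the run, $K_\lambda(I,J)$ begins at the least $a$ maximizing this difference. Hence $\sigma(I,J)$ is constant along the run.

We store one threshold for each hit interval and one for each run, in order of position. These are at most $2|I|+1$ entries, and a lookup takes $O(h)$ time. We store $\sigma'$ symmetrically with $J$. There are $O(n)$ entries for each length and $O(nh)$ in all. They are listed in $O(nh^2)$ time by sorting.

*Construction.* Proceed by increasing length, and represent a run by its first interval. For a given $\lambda$, the tables already built give $K_\lambda(I',J')$ for the four pairs of halves of $I$ and $J$. Among the candidates of greatest overload, the largest is $K_\lambda(I,J)$. The candidates differ only within two blocks, so Lemma 10 lets us compare them.

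This decides either threshold condition in $O(h^2)$ time with $O(h)$ comparisons. Lemma 8, with one comparison per round, computes each entry in $O(h^3)$ time. □

### *Paths Through the Blocks*

For block indices $u<v$, let $C_\lambda(u,v)=K_\lambda(B_u,B_v)$, except that $C_\lambda(u,u+1)=\emptyset$ when that interval has negative frozen overload. Give the *arc* $(u,v)$ the weight

$$G_\lambda(u,v)=\hat F_\lambda(C_\lambda(u,v)).$$

A *path* is an increasing sequence of block indices, called its nodes, and its weight is the sum of its arc weights. A set of cells *spans* a block if it contains the block and a neighboring cell on each side.

For $V=B_{u_0}\cup\dots\cup B_{v_0}$, let $P_\lambda[u_0,v_0]$ be the path formed by the blocks of $V$ that $S_\lambda(V)$ does not span. It starts at $u_0$ and ends at $v_0$. A component is *long* if it lies in no single block.

**Lemma 12.** *(a) $P_\lambda[u_0,v_0]$ has maximum weight among the paths from $u_0$ to $v_0$, and its nodes lie on every such path of maximum weight.*

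*(b) The nonempty sets $C_\lambda(u,v)$ on its arcs are exactly the long components of $S_\lambda(V)$.*

*Proof.* Take any path from $u_0$ to $v_0$. The set $C_\lambda(u,v)$ of one of its arcs meets the sets of the earlier arcs only within $B_u$, where $\hat F_\lambda\le0$. By supermodularity, the union of the sets has frozen overload at least the weight of the path.

Conversely, let $S=S_\lambda(V)$. The two end blocks of a long component of $S$ form an arc of $P_\lambda[u_0,v_0]$. Different long components give different arcs, and every arc that skips a node arises in this way. The remaining arcs have nonnegative weight, while the remaining components have nonpositive frozen overload. Hence $\hat F_\lambda(S)$ is at most the weight of $P_\lambda[u_0,v_0]$.

By Lemma 9, $\hat F_\lambda(S)$ is the maximum over subsets of $V$. So this path is optimal and all the inequalities are tight. The union belonging to any optimal path is then a maximizer and lies in $S$. Every block skipped by such a path is therefore spanned by $S$, which proves (a).

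By tightness, each long component attains the weight of its arc, so it is contained in that arc's set $C_\lambda(u,v)$. This set is an interval in $S$, so the two are equal. Finally, a nonempty $C_\lambda(u,v)$ on the path lies in a long component, whose arc must be $(u,v)$. □

By Lemma 5, the path gains nodes as $\lambda$ grows, and the absence of a given node has a threshold. Moreover, for $[u,v]\subseteq[u_0,v_0]$,

$$P_\lambda[u_0,v_0]\cap[u,v]\subseteq P_\lambda[u,v],\quad\text{with equality if }u,v\in P_\lambda[u_0,v_0].\tag{11}$$

The inclusion follows from (9). The equality follows from Lemma 12(a), since a segment of an optimal path is optimal.

**Lemma 13.** *Let $u_0\le u_1<v_1\le v_0$ and $w=(u_1-u_0)+(v_0-v_1)+2$. Suppose that $P_\lambda[u_0,v_0]$ has no node strictly between $u_1$ and $v_1$. Then it consists of an initial segment of $P_\lambda[u_0,u_1]$, one arc, and a final segment of $P_\lambda[v_1,v_0]$. A comparison procedure finds it in $O(wh^2\log^2n)$ time and $O(\log^3n)$ rounds.*

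*Proof.* Let $(u,v)$ be its arc with $u\le u_1$ and $v\ge v_1$. By (11), $u$ lies on $P_\lambda[u_0,u_1]$, and both paths agree with $P_\lambda[u_0,u]$ up to $u$. The same holds on the right, which proves the first assertion.

Suppose that the two side paths are known. For a node $u'$ on the left path and a node $v'$ on the right path, let $H(u',v')$ be the weight of the path that joins them by the arc $(u',v')$. The pair $(u,v)$ maximizes $H$. By Lemma 12(a), every maximizer has $u'\ge u$ and $v'\le v$. It therefore suffices to find the last best column in every row of $H$, and then the first best row.

For rows $u'<u''$ and columns $v'<v''$, both $C_\lambda(u',v')$ and $C_\lambda(u'',v'')$ are nonempty. Their union runs from $B_{u'}$ to $B_{v''}$, and their intersection from $B_{u''}$ to $B_{v'}$. Supermodularity gives

$$G_\lambda(u',v')+G_\lambda(u'',v'')\le G_\lambda(u',v'')+G_\lambda(u'',v').$$

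The same inequality holds for $H$, so the last best column is nonincreasing in the row. Search the middle row, and recurse on the two remaining submatrices, which share only its best column. This takes $O(\log w)$ stages. Each stage inspects $O(w)$ entries, which can be ordered with rows nonincreasing and columns nondecreasing.

It remains to evaluate these entries. Locate $\lambda$ in the $w$ blocks of the two side ranges. Lemma 11 gives the interval of each arc. Building each arc of the side paths from the empty interval by Lemma 10 gives all their weights in $O(wh^2)$ time.

Measure the joining arcs relative to the interval from the last cell of $B_{u_1}$ to the first cell of $B_{v_1}$. Its overload cancels in every comparison, so the blocks between $u_1$ and $v_1$ are never visited. If $v_1=u_1+1$, a joining arc may have the empty set, but then the reference interval has two cells and is evaluated directly. Within one stage, the ends of the inspected intervals move across $O(w)$ blocks in total. By Lemma 10, a stage costs $O(wh^2)$ time.

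Run the table queries of a stage side by side, and take maxima by tournaments. A stage then needs $O(h+\log w)=O(\log n)$ rounds. Thus joining the side paths costs $O(wh^2\log n)$ time and $O(\log^2n)$ rounds.

Finally, compute each side path by halving its range and joining the halves in the same way. The hypothesis is vacuous for adjacent halves. There are $O(\log n)$ levels, and the joins on one level run side by side. This gives the stated bounds. □

Let $\gamma_i$ be the threshold of the condition $i\notin P_\lambda[1,q]$. In particular, $\gamma_1=\gamma_q=-\infty$.

**Lemma 14.** *All $\gamma_i$ can be computed in $O(qh^2\log^8n)$ time.*

*Proof.* Halve $[1,q]$ recursively. For a range in this tree with at least two nodes, call the arc of its path that joins its two halves the *central arc*. By Lemma 13, a node is absent from the path exactly when the central arc skips it or it is absent from the path of its half. Hence $\gamma_i$ is the maximum, over the ranges containing $i$, of the last price at which the central arc skips $i$.

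Fix a range. Its central arcs $(u(\lambda),v(\lambda))$ are nested and shrink as $\lambda$ grows. Put $\omega(\lambda)=v(\lambda)-u(\lambda)$. Compute the arcs at $\lambda_{\min}$ and $\lambda_{\max}$ by Lemma 13. Nodes skipped at $\lambda_{\max}$ receive the value $\lambda_{\max}$, and nodes not skipped at $\lambda_{\min}$ receive $-\infty$.

We recursively process a price interval $[\mu,\mu']$, initially $\Lambda$, whose central arcs $(u_0,v_0)$ at $\mu$ and $(u_1,v_1)$ at $\mu'$ are known. Let $\delta=\omega(\mu)-\omega(\mu')$, and stop if $\delta=0$.

For $\lambda\in[\mu,\mu']$, the path contains $u_0$ and $v_0$ and has no node strictly between $u_1$ and $v_1$. By (11), Lemma 13 finds the central arc with $w=\delta+2$. We can therefore decide the condition

$$\omega(\lambda)\ge\omega(\mu')+\lceil\delta/2\rceil,$$

where inputs outside $[\mu,\mu']$ are settled by two initial comparisons. Lemma 8 finds its threshold $\lambda^*\in[\mu,\mu')$ and a point $\lambda^+\in(\lambda^*,\mu']$ in $O(\delta h^2\log^6n)$ time.

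Compute the central arcs at $\lambda^*$ and $\lambda^+$. The arc is constant on $(\lambda^*,\lambda^+]$, so the nodes skipped at $\lambda^*$ but not at $\lambda^+$ receive the value $\lambda^*$. Recurse on $[\mu,\lambda^*]$ and $[\lambda^+,\mu']$. In each, $\delta$ is at most half its present value.

A range of $m$ nodes thus costs $O(mh^2\log^7n)$. Summing over the $O(\log n)$ levels of the tree proves the lemma. □

**Lemma 15.** *Given the $\gamma_i$, all prices can be computed in $O(nh^3+q\log q)$ time.*

*Proof.* Let $C$ be a component of $S_\lambda$ that lies in a block $B$, and put $S^0=S_\lambda(B)$. Optimality and additivity over components give $F_\lambda(C)\ge F_\lambda(C\cap S^0)$. By supermodularity, $F_\lambda(C\cup S^0)\ge F_\lambda(S^0)$, so $C\subseteq S^0$. Together with (9) and Lemma 12(b), this shows that

$$S_\lambda=\bigcup_{i=1}^qS_\lambda(B_i)\ \cup\bigcup_{(u,v)\text{ an arc of }P_\lambda[1,q]}C_\lambda(u,v).\tag{12}$$

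The pair $(u,v)$ is an arc of $P_\lambda[1,q]$ exactly when $\mu_{uv}<\lambda\le\mu'_{uv}$, where

$$\mu_{uv}=\max\{\gamma_u,\gamma_v\},\qquad \mu'_{uv}=\min_{u<i<v}\gamma_i,$$

and an empty minimum is $\lambda_{\max}$. Inserting the nodes in increasing order of $\gamma_i$ creates two arcs per insertion. Hence fewer than $2q$ arcs ever occur, and they can be listed with their price ranges in $O(q\log q)$ time.

For each listed arc and each $t\in B_u\cup B_v$, the condition $t\in C_\lambda(u,v)$ has a threshold $\kappa_{uvt}$. This follows from Lemma 5, with the empty set added to the family when $v=u+1$. Lemmas 8, 10, and 11 compute it in $O(h^3)$ time. There are $O(qs)=O(n)$ such thresholds.

By (12), the price of $t\in B_i$ is the largest of $y^0_t$, $\gamma_i$, and those values $\min\{\kappa_{uvt},\mu'_{uv}\}$ that exceed $\mu_{uv}$, over the listed arcs with $i\in\{u,v\}$. □

### *The Main Results*

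*Proof of Theorem 2.* By Proposition 1 and Lemma 7, it suffices to compute the prices of a normal instance with $n=O(N)$ cells. For $n\le2$, enumerating subsets and applying Lemma 8 takes constant time. Each block is itself a normal instance, so Lemmas 9–15 prove BAP correct by induction.

Padding at most doubles $n$. Apart from the recursive calls, BAP takes

$$O\big(nh^4+(n/s)h^2\log^8n\big)$$

time. Let $\tau(n)$ be its worst-case time per cell, and put $L(n)=\max\{1,\log_2\log_2n\}$ for $n\ge2$. For $n>n_0$, the choice of $s$ gives

$$\tau(n)\le2\tau(s)+cL(n)^4$$

with an absolute constant $c$. Choose $n_0$ so that $s<n$ and $L(s)^4\le L(n)^4/4$ whenever $n>n_0$. Induction gives $\tau(n)\le c'L(n)^4$ for any $c'\ge2c$ that also covers $n\le n_0$. □

*Proof of Theorem 3.* Recall that $x_t$ minimizes $f_t(d_t+x)-Y_tx$ on $[0,\bar x_t]$. Since $x_t<\bar x_t$, the value $Y_t$ is at most the right derivative of $f_t$ at $d_t+x_t$. If $x_t>0$, it is also at least the left derivative. If $x_t=0$, let $\beta$ be the right derivative at $d_t$. Then $c_t(\beta,0)=0$, so $t\in S_{(\beta,0)}$ and $Y_t\ge\beta$. This proves the first assertion.

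Any schedule for $(d',e')$ has $\sum_tY_tx'_t\ge\sum_j\pi_je'_j$, while ours has $\sum_tY_tx_t=\sum_j\pi_je_j$. Adding the subgradient inequalities of the $f_t$ gives (7).

The dual constraints (13)–(15) of [14] are $Y_t-\rho_{ti}\le\alpha_{ti}$, $\pi_j\le Y_t$ for $t\in W_j$, and $\rho\ge0$. They hold by construction. Split each workload $d_t+x_t$ into amounts $A_{ti}$ by filling the pieces of $f_t$ in order. We check complementary slackness.

- If $A_{ti}>0$, then $\alpha_{ti}\le Y_t$, so $Y_t-\rho_{ti}=\alpha_{ti}$.
- If $\rho_{ti}>0$, then $\alpha_{ti}$ is below the right derivative at $d_t+x_t$, so piece $i$ is full. In particular, $\rho$ vanishes on the last, unbounded piece.
- If $E_{jt}>0$, then $Y_t=\pi_j$, as shown in the proof of Proposition 1.

Hence the dual solution is optimal. □

*Proof of Corollary 4.* For (a), solve WS with $f_t(v)=v^2/(2\ell_t)$. Theorem 3 gives $Y_t=(d_t+x_t)/\ell_t$, and each task uses only periods that minimize $Y_t$ on its window. The right derivative $\varphi'_+$ is nondecreasing, so these periods also minimize $\varphi'_+(Y_t)$. That number is a subgradient of $v\mapsto\ell_t\varphi(v/\ell_t)$ at $d_t+x_t$. Inequality (8), with these subgradients and their minima over the windows, proves optimality for $\varphi$.

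For (b) and (c), let the periods be the gaps between consecutive distinct event times, let $\ell_t$ be their lengths, and put $d_t=0$. In (b), a constant speed within each period is optimal by Jensen's inequality, so (a) applies. In (c), take $f_t=0$ and $\bar x_t=\ell_t$, let $[\underline e_j,e_j]$ be the range of processing times of job $j$, and let $g_j$ be its compression cost. Theorem 2 then applies. □
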